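# A Direct Proof That Output Pre-Filtering Preserves the Rate of Nonlinearity Recovery in a Hammerstein System

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mzyk's theorem on the two-stage identification of a Hammerstein system is revisited. The system has stable AR dynamics of known order and mutually independent i.i.d. input and noise of finite variance. The theorem asserts that inverse filtering of the output, based on instruments satisfying the rank condition, preserves any rate in probability $N^{-\tau}$, $0<\tau<1/2$, of the standard kernel or orthogonal series estimate. A short proof is given, which covers both estimates at once and uses none of their convergence theory. It requires the filtered and unfiltered estimates to be centered alike. The printed statement subtracts the value at the origin from only one of them, and an example shows that it is false in that form. Both consistently centered versions are proved.**

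***Index Terms*—Hammerstein system, instrumental variables, kernel regression, orthogonal series, pre-filtering, rate of convergence.**

## I. Introduction

This letter concerns the limit properties of a two-stage estimate of the static nonlinearity in a Hammerstein system. The *nonparametric* estimates of Greblicki and Pawlak [2]–[4] smooth the measured output against the input. Mzyk [1] proposed to pass the output first through the inverse of an estimated linear block, and stated that the rate of convergence is retained [1, Theorem 1]. Related *pre-whitening* methods are known for regression with correlated errors [5] and for distributed lag models [6], where limit distributions of particular smoothers are derived.

The only argument for Mzyk's theorem known to us is the one in [1]. It regards the system and the filter as a new Hammerstein system, analyzes the first stage through cross-correlation formulas, and passes to the limit in the filter so that the classical convergence theory can be applied. Two points are left open. The filtered noise is a moving average, whereas i.i.d. noise is assumed. Moreover, the filter depends on the very data that are smoothed.

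Here the two estimates are simply subtracted. Up to a term of order $N^{-1/2}$, their difference is at most of the order of the Euclidean norm of the smoothing weights, and the unfiltered estimate cannot converge faster than this norm. No bias is computed, and no smoothness of the input density or approximation property of the kernel or basis is needed. The proof is given in Section IV-B. Section IV-C replaces one of its steps in the boundary case of noise-free measurements, and Section V shows why the centering in [1] must be corrected.

The individual tools are classical. They are the usual analysis of instrumental variables [7], the splitting of a dependent sum into classes [8], and the use of characteristic functions to bound concentration [9]. The noise-free case uses Bonami's inequality [10] and random exchanges within pairs; compare [11].

## II. Statement of the Problem

### A. Hammerstein System

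For all integers $k$, the input $u_k$, the noise $z_k$ and the output $y_k$ are related by

$$y_k=v_k+z_k,\qquad v_k=\sum_{j=0}^{\infty}\gamma_jw_{k-j},\qquad w_k=\mu(u_k).\tag{1}$$

The assumptions, and the normalization $\gamma_0=1$, are taken from [1].

(A1) The characteristic $\mu$ is Lipschitz.

(A2) $\sum_j|\gamma_j|<\infty$, and $v_k=\sum_{i=1}^pa_iv_{k-i}+w_k$ with known $p$.

(A3) $\{u_k\}$ and $\{z_k\}$ are mutually independent i.i.d. sequences of finite variance, $Ez_k=0$, and $u_k$ has a density $f$.

Assumption (A1) serves only to give $\sigma_w^2=\operatorname{var}w_k<\infty$. We put $\tilde w_k=w_k-Ew$ and $\sigma_z^2=\operatorname{var}z_k$. The notation $X_N=O_P(r_N)$ means that $\limsup_NP(|X_N|>Mr_N)\to0$ as $M\to\infty$.

### B. Regression Function

From (1), and by taking expectations in (A2),

$$R(u)\triangleq E\{y_k|u_k=u\}=\mu(u)+\delta,\qquad \delta=Ey-Ew=Ey\sum_{i=1}^pa_i.\tag{2}$$

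If $\mu(0)=0$, the offset $\delta$ can be removed by writing $\mu(u)=R(u)-R(0)$.

## III. Nonparametric Estimation of the Regression

Both standard estimates have the form

$$\hat R_N(x)=\sum_{k=1}^NW_k(x)y_k,\qquad W_k(x)=\frac{K_N(x,u_k)}{\sum_{l=1}^NK_N(x,u_l)},\tag{3}$$

and $\hat\mu_N(u)\triangleq\hat R_N(u)-\hat R_N(0)$. In the kernel method, $K_N(x,t)=K((t-x)/h_N)$ with $K\ge0$. In the orthogonal series method, $K_N(x,t)=\sum_{i=0}^{q(N)}\varphi_i(x)\varphi_i(t)$. We write $W(x)$ for the vector of weights and $\|\cdot\|$ for the Euclidean norm. At the points where an estimate is evaluated, it is understood to be defined, i.e., to have a nonzero denominator, with probability tending to one.

*Remark 1:* The standard estimates satisfy

$$\|W(x)\|=O_P(1).\tag{4}$$

Indeed, kernel weights are nonnegative and sum to one. For series, (4) is a weak form of the slow growth of $q(N)$ required in [1, Remark 2]. It follows by Chebyshev's and Markov's inequalities from the usual consistency conditions $EK_N(x,u_1)\to f(x)>0$ and $EK_N^2(x,u_1)=o(N)$. We need (4) only for a system with neither noise nor memory, i.e., $y_k=\mu(u_k)$.

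## IV. The Pre-Filtering Algorithm

### A. The Two Stage Method

Let $\phi_k=(y_{k-1},\ldots,y_{k-p},1)^T$ and $\theta=(a_1,\ldots,a_p,Ew)^T$. By (A2),

$$y_k=\phi_k^T\theta+d_k,\qquad d_k=\tilde w_k+z_k-\sum_{i=1}^pa_iz_{k-i}.\tag{5}$$

The instruments of [1] are $\psi_k=(m(u_{k-1}),\ldots,m(u_{k-p}),1)^T$, where $Em^2(u_k)<\infty$ and, as required in [1, eq. (13)],

$$\det E\psi_k\phi_k^T\ne0.\tag{6}$$

Step 1. Compute

$$\hat\theta_N=(\hat a_1,\ldots,\hat a_p,\hat c)^T=\Big(\sum_{k=1}^N\psi_k\phi_k^T\Big)^{-1}\sum_{k=1}^N\psi_ky_k$$

and the filtered output $y_k^f=y_k-\sum_{i=1}^p\hat a_iy_{k-i}$.

Step 2. Compute $\hat\mu_N^f(x)=\sum_{k=1}^NW_k(x)y_k^f$.

*Remark 2:* The determinant in (6) equals that of the matrix $[\operatorname{cov}(m(u_{k-i}),y_{k-j})]_{i,j=1}^p$, which is triangular with diagonal entries $\operatorname{cov}(m(u_1),\mu(u_1))$. Thus (6) holds exactly when this covariance is nonzero. The moment $E\mu(u_k)m(u_k)$ in [1, Remark 4] should therefore be read as a covariance.

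### B. Limit Properties

*Theorem 1:* Assume (A1)–(A3) and (6), and also (4) if the system has neither noise nor memory. Let $0<\tau<1/2$. For both estimates (3), the following hold.

(a) If $\hat R_N(u)-R(u)=O_P(N^{-\tau})$, then $\hat\mu_N^f(u)-\mu(u)=O_P(N^{-\tau})$.

(b) If $\hat\mu_N(u)-\mu(u)=O_P(N^{-\tau})$, then $\hat\mu_N^f(u)-\hat\mu_N^f(0)-\mu(u)=O_P(N^{-\tau})$.

*Proof:* In case (a) put $W=W(u)$ and $s=1$. In case (b) put $W=W(u)-W(0)$ and $s=0$. If a denominator vanishes, put $W=0$. With probability tending to one, $\sum_kW_k=s$ and the errors in the hypothesis and in the conclusion are

$$T=\sum_kW_ky_k-\mu(u)-s\delta,\qquad T^f=\sum_kW_ky_k^f-\mu(u).$$

Subtracting them and using (2), we get

$$T^f-T=s\,Ey\sum_{i=1}^p(a_i-\hat a_i)-\sum_{i=1}^p\hat a_iS_i,\qquad S_i\triangleq\sum_kW_k(y_{k-i}-Ey).\tag{7}$$

The theorem is thus a consequence of the following three bounds.

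*1) The filter: $\hat a_i-a_i=O_P(N^{-1/2})$.* By (5),

$$\hat\theta_N-\theta=\Big(\frac1N\sum_k\psi_k\phi_k^T\Big)^{-1}\frac1N\sum_k\psi_kd_k.$$

The inverse converges by the ergodic theorem and (6). Since $d_k$ is centered and independent of $\psi_k$, the vectors $\psi_kd_k$ have zero mean and finite variance. They are independent at lags above $p$, so their average has variance $O(1/N)$.

*2) The lagged outputs: $S_i=O_P(\|W\|)$.* Fix $j\ge1$ and split $\{1,\ldots,N\}$ into two classes by the parity of $\lfloor k/j\rfloor$. If $k$ lies in a class $A$, then $k-j$ does not. Hence the vector $\omega=(\tilde w_{k-j})_{k\in A}$, whose entries are centered and i.i.d., is independent of $(u_k)_{k\in A}$.

Let $\Pi$ be the orthogonal projection onto the span of $(K_N(u,u_k))_{k\in A}$ and, in case (b), $(K_N(0,u_k))_{k\in A}$. This span contains $(W_k)_{k\in A}$, whatever the denominators in (3) are, and $\Pi$ is independent of $\omega$. Therefore

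$$\Big|\sum_{k\in A}W_k\tilde w_{k-j}\Big|\le\|W\|\,\|\Pi\omega\|,\qquad E\|\Pi\omega\|^2=\sigma_w^2E\operatorname{tr}\Pi\le2\sigma_w^2.$$

Adding the two classes gives the first bound below, and conditioning on the input gives the second (with $0/0=0$):

$$E\frac{|\sum_kW_k\tilde w_{k-j}|}{\|W\|}\le2\sqrt2\,\sigma_w\quad(j\ge1),\qquad E\frac{|\sum_kW_kz_{k-i}|}{\|W\|}\le\sigma_z\quad(i\ge0).\tag{8}$$

By (1), it follows that $E(|S_i|/\|W\|)\le2\sqrt2\,\sigma_w\sum_j|\gamma_j|+\sigma_z$ for $i\ge1$.

*3) The weights: $T=O_P(N^{-\tau})$ implies $\|W\|=O_P(N^{-\tau})$.* Here let $\sigma_z>0$; the case $\sigma_z=0$ is settled in Section IV-C. The characteristic function of the noise is $\chi(t)=1-\sigma_z^2t^2/2+o(t^2)$. Hence there is $b>0$ such that $|\chi(t)|\le e^{-\sigma_z^2t^2/4}$ for $|t|\le b$.

Let $E_u$ denote expectation given the whole input. Given the input, $T$ is a constant plus $\sum_kW_kz_k$. So, when $W\ne0$,

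$$E_u\cos\frac{bT}{\|W\|}\le\prod_k\Big|\chi\Big(\frac{bW_k}{\|W\|}\Big)\Big|\le e^{-\sigma_z^2b^2/4}\triangleq\rho<1.$$

Use $1-\cos x\le\min(2,|x|)$ and integrate over the event $\{\|W\|>MN^{-\tau}\}$. This gives

$$(1-\rho)P(\|W\|>MN^{-\tau})\le E\min\Big(2,\frac{b|T|}{MN^{-\tau}}\Big)\le\frac b{\sqrt M}+2P(|T|>\sqrt MN^{-\tau}).$$

The upper limit in $N$ of the right side tends to zero as $M\to\infty$, which proves 3).

Inserting 1)–3) into (7), we obtain $T^f=O_P(N^{-\tau})$. ■

*Remark 3:* The statement printed in [1] joins the hypothesis of (b) to the conclusion of (a). By (b), under that hypothesis the printed conclusion holds *if and only if* $\hat\mu_N^f(0)=O_P(N^{-\tau})$. By (a), it holds whenever the rate of $\hat\mu_N$ is obtained in the usual way, by bounding $\hat R_N-R$ separately at $u$ and at $0$.

### C. Properties for $\sigma_z=0$

Only bound 3) used the presence of noise. If $\gamma_j=0$ for all $j\ge1$, then all $a_i$ vanish and 3) is not needed, because (7), 1), 2) and (4) give $T^f-T=O_P(N^{-1/2})$. Otherwise we prove 3), with the order of the inputs taking the place of the noise.

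We use Bonami's inequality [10]: a polynomial $F$ of degree at most two in independent fair signs satisfies $EF^4\le81(EF^2)^2$. By the Paley–Zygmund inequality,

$$P(F^2\ge EF^2/2)\ge1/324.\tag{9}$$

The sequence $\gamma_1,\gamma_2,\ldots$ is nonzero and tends to zero, so it is not an arithmetic progression. Fix $L\ge2$ with $\beta\triangleq2\gamma_L-\gamma_{L-1}-\gamma_{L+1}\ne0$. For $1\le k\le n=\lfloor N/L\rfloor$, write $\Delta_kx=x_{Lk}-x_{Lk-1}$. Draw independent fair signs $\epsilon_k$, and exchange $u_{Lk-1}$ with $u_{Lk}$ when $\epsilon_k=-1$. The error $T^\epsilon$ computed for the rearranged input has the same law as $T$.

The exchanges leave the denominators in (3) unchanged, so the weights move with the inputs. Given the original input, $T^\epsilon$ is therefore a multilinear polynomial of degree at most two in the signs. By (1), its coefficient of $\epsilon_k\epsilon_{k-1}$ is $\frac\beta4\Delta_kW\,\Delta_{k-1}w$. Its mean square is the sum of its squared coefficients, so (9) yields

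$$P\{(T^\epsilon)^2\ge\beta^2Q/32\mid\text{input}\}\ge\frac1{324},\qquad Q\triangleq\sum_{k=2}^n(\Delta_kW)^2\min\{1,(\Delta_{k-1}w)^2\}.\tag{10}$$

It remains to compare $Q$ with $D^2\triangleq\sum_k(W_k-\bar W)^2$, where $\bar W$ is the average weight. Since the pairs are disjoint, $Q\le2D^2$. Let $U_N$ be the average of $\min\{1,(w_i-w_j)^2\}$ over $1\le i\ne j\le N$. Its variance is $O(1/N)$, and its mean $\kappa$ is positive because $\sigma_w>0$ by Remark 2.

Condition on the unordered sample $\mathcal S=\{u_1,\ldots,u_N\}$. This fixes $D$ and $U_N$ and leaves the order uniformly random, so $(\Delta_kW)^2$ has conditional mean $2D^2/(N-1)$. Fixing also the inputs in the $k$th pair excludes at most a fraction $4/N$ of the choices for the preceding pair. Hence

$$E\{Q|\mathcal S\}\ge(n-1)\frac{2D^2}{N-1}\Big(U_N-\frac4N\Big).$$

The right side is at least $cD^2$, with $c=\kappa/L$, on an $\mathcal S$-measurable event $G_N$ whose probability tends to one. Since $Q\le2D^2$, we have $P\{Q\ge cD^2/2\mid\mathcal S\}\ge c/4$ on $G_N$. Together with (10), this gives

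$$\frac c{1296}P(G_N,\ D>MN^{-\tau})\le P\Big(T^2\ge\frac{c\beta^2}{64}M^2N^{-2\tau}\Big).$$

Thus $D=O_P(N^{-\tau})$. Finally, $\|W\|^2=D^2+N\bar W^2\le D^2+1/N$, and 3) follows. ■

## V. Example

We show that the subtraction of $\hat\mu_N^f(0)$ in (b) cannot be omitted. Let $u_k$ be uniform on $[-1,1]$ and $\mu(x)=m(x)=\min(x^2,1)$, with any dynamics and noise satisfying (A2) and (A3). Take the window kernel $K=I_{[-1,1]}$ and $h_N=N^{-1/10}$. These choices are admissible in [1].

Fix $x\in(-1,1)$. For large $N$, the number of inputs in $[x-h_N,x+h_N]$ is binomial with mean $Nh_N$, so $\|W(x)\|=O_P(N^{-9/20})$. Given which inputs fall in the window, they are i.i.d. uniform on it. Hence

$$\sum_kW_k(x)w_k=x^2+h_N^2/3+O_P(N^{-9/20}).$$

Since $y_k-w_k-\delta=\sum_{j\ge1}\gamma_j\tilde w_{k-j}+z_k$, the bounds (8) give

$$\hat R_N(x)-R(x)=\tfrac13N^{-1/5}+O_P(N^{-9/20}).$$

The leading term cancels in $\hat R_N(u)-\hat R_N(0)$. Thus $\hat\mu_N(u)-\mu(u)=O_P(N^{-9/20})$ for every $u\in(-1,1)$. On the other hand, (7) with $s=1$ and the bounds 1) and 2) give

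$$\hat\mu_N^f(u)-\mu(u)=\tfrac13N^{-1/5}+O_P(N^{-9/20}).$$

For $\tau=9/20$, the printed hypothesis therefore holds at every interior point, and the printed conclusion fails at each of them.

## VI. Conclusions

Under the assumptions of Theorem 1, pre-filtering preserves every rate $N^{-\tau}$, $0<\tau<1/2$, provided that both estimates are centered alike. The proof uses only the ratio form (3) of the smoother. When the value at the origin is subtracted, the first term of (7) disappears. For noisy measurements, part (b) then remains true for any filter of fixed order whose coefficients $\hat a_i$ are bounded in probability, even if they do not converge to the true parameters.
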